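# Exact Efficiency Bounds for Gaussian Multiple Instance Learning under Unknown Feature Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patches cropped from one whole-slide image have correlated features. Yu, Li, Zhou and Wang (2026) describe $N$ slides of $M$ patches by a Gaussian mixture, and report that their estimators tolerate an exponential spatial correlation. We determine how far this robustness can be pushed when the correlation is unknown. We keep the rest of their model: the dimension is fixed, and the patch labels in positive slides are independent, identically distributed and independent of the noise. First, we estimate the tumor fraction and the tumor-versus-normal mean shift at rate $\sqrt{NM}$ under every within-slide correlation, without patch labels. Their bag-based and subsampling-based estimators fall to rate $\sqrt N$ on slides of bounded size. Second, for every bound on the total correlation and every annotation fraction, we find the exact local asymptotic minimax variance over all estimators and all sequential annotation rules. Third, we evaluate this bound for the tumor fraction under unrestricted correlation, as the class separation $\Delta$ tends to zero. Without annotation it grows exponentially in $\Delta^{-2}$. An exponentially small annotated fraction, combined with the unannotated patches, can improve on the exponents of both sources exactly when the minority tumor fraction is below a threshold of about 4.14%.

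## 1. Introduction

A whole-slide image is too large to be analyzed in one piece. It is usually treated as a bag of patches, called instances, each represented by a feature vector. Benchmarks such as CAMELYON16 contain a few hundred slides (Bejnordi et al., 2017), while each slide supplies thousands of instances. Whether the effective sample size is the number of slides $N$ or the number of instances $NM$ therefore matters a great deal.

Yu, Li, Zhou and Wang (2026), abbreviated below as YLZW, studied this problem with a Gaussian mixture. They developed maximum likelihood estimators based on all instance labels (IMLE), on bag labels only (BMLE), and on a subsample of instance labels (SMLE). All three converge at rate $\sqrt{NM}$ for independent instances. Their Theorem 4 extends this rate for the BMLE to a Gaussian field with exponential correlation. Their simulation lets the sampling region grow with $M$, and Proposition 1 below shows that some such condition is needed. This leaves two questions. Can another method tolerate stronger, unknown dependence? If so, how much efficiency must it give up?

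Several lines of work bear on these questions. Portnoy (1977) studied robust location estimation under weak serial dependence. Efron (2007) and Azriel and Schwartzman (2015) described how correlation perturbs the empirical distribution of Gaussian variables. Jin and Cai (2007) estimated mixing proportions under short-range dependence. Wang, Yang and Tsybakov (2024) obtained minimax rates for functionals of a sparse vector with correlated noise. None of these works gives an exact efficiency bound for the present problem.

The closest ideas come from models with independent observations. Bonhomme (2012) removes an unknown latent distribution by projecting the score, a method called functional differencing. Bonhomme and Weidner (2022) show that a Tikhonov-regularized projection minimizes the worst-case error of asymptotically linear estimators under local misspecification. Our optimal scores have these two algebraic forms. In our problem, however, every marginal distribution is correctly specified, and only the dependence is unknown. A lower bound must therefore be built from valid Gaussian correlation matrices alone.

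We obtain three results, all for a fixed dimension and for independent instance labels with a common probability in positive bags.

1. An explicit estimator of the mixing probability and the mean shift is $\sqrt{NM}$-consistent under every correlation structure. It uses only bag labels, and its limit distribution does not depend on the correlation (Theorem 1).
2. For every level of dependence and every annotation fraction, we identify the local minimax variance, including its constant. The lower bound covers all estimators and all sequential annotation rules (Theorem 2).
3. For the mixing probability under unrestricted dependence, we evaluate the bound at weak separation. It is exponentially large without annotation, and the benefit of a few annotations has a phase transition (Theorem 3).

Section 2 gives the model and examines the existing estimators. Section 3 contains the three theorems, and Section 4 discusses their assumptions. Sections 5 and 6 conclude. All proofs are in the Appendices.

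## 2. The Model and the Existing Estimators

### 2.1. The Model

Write $n=NM$. The bag labels $Y_1,\dots,Y_N$ are independent with $P(Y_i=1)=\alpha\in(0,1)$. Given them, the instance labels $A_{im}$ are independent with $P(A_{im}=1\mid Y_i)=\pi Y_i$, where $\pi\in(0,1)$. The features are
$$
X_{im}=\mu_0+A_{im}\delta+\Sigma^{1/2}\xi_{im}\in\mathbb R^p,\qquad \operatorname{cov}(\xi_{im},\xi_{im'})=K_{i,mm'}I_p. \tag{1}
$$
The noise is centered and jointly Gaussian. It is independent across bags and independent of all labels. Each $K_i$ is an unknown correlation matrix. We assume that $p$ is fixed, $\Sigma$ is positive definite and $\delta=\mu_1-\mu_0\neq0$. Section 5.3 of YLZW is the case $K_{i,mm'}=\exp(-\|R_{im}-R_{im'}\|/\phi)$, where $R_{im}$ is the location of the instance.

Let $\Omega=\Sigma^{-1}$. We split the parameter as $\Theta=(\eta,\nu)$, with $\eta=(\pi,\delta)$ and $\nu=(\mu_0,\operatorname{vech}\Omega)$. Since $\pi$ is a parameter, we write $\varpi=3.14159\ldots$ for the circle constant. Define
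$$
\Delta^2=\delta^\top\Omega\delta,\quad r=\frac{1-\pi}{\pi},\quad \lambda=\log r,\quad a=\frac\lambda\Delta,\quad \omega=\frac\varpi\Delta .
$$
Let $\phi_{\mu,\Sigma}$ be the $N(\mu,\Sigma)$ density and $\varphi$ the standard normal density. For $1\le L\le\infty$, define the dependence class
$$
\mathcal K_L=\Big\{K=(K_1,\dots,K_N):\ n^{-1}\sum_{i}\sum_{m,m'}|K_{i,mm'}|\le L\Big\}.
$$
Thus $L=1$ means independence, and $L=\infty$ imposes no restriction.

A *design* is a measurable function $\gamma:\mathbb R^p\to[0,1]$. Under this design, the annotation indicators $S_{im}$ are drawn independently with probabilities $Y_i\gamma(X_{im})$. For a generic instance we observe $O=(Y,X,S,SA)$. Let $s^{\rm ins}$ be the score of $(X,A)$ given $Y$. The score of $O$ is then $s=E(s^{\rm ins}\mid O)$.

### 2.2. The Effect of Dependence

Let $\mathcal H$ and $\mathcal G$ be the spaces of square-integrable functions of $(Y,\xi)$ and of $O$, respectively, that have mean zero given $Y$. Define $T:\mathcal H\to\mathcal G$ and its adjoint by
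$$
Th=E(h\mid O),\qquad T^*\psi=E(\psi\mid Y,\xi).
$$
Write $\mathbb P_n$ for the average over instances. For $\psi\in\mathcal G$ and $K\in\mathcal K_L$, Appendix A.1 shows that
$$
n\operatorname{var}(\mathbb P_n\psi)\le E\psi^2+(L-1)E(T^*\psi)^2, \tag{2}
$$
where $\infty\cdot0=0$. Dependence affects this variance only through $T^*\psi$. For the existing estimators, that component does not vanish.

**Proposition 1.** *Suppose that $K_{i,mm'}\ge\kappa$ for all $i,m,m'$ and a fixed $\kappa>0$, and let $N\to\infty$. Let $\widehat\Theta$ be a consistent root of the BMLE equations, or of the SMLE equations under the logistic design of YLZW with slope $\Omega\delta$ and a fixed intercept. Then, for every $c\ne0$, $\sqrt N\,c^\top(\widehat\Theta-\Theta)$ does not tend to zero in probability. The same holds for the IMLE of any nonzero linear function of $\delta$.*

The proof is in Appendix A.3. The condition holds for the exponential correlation whenever the slides have bounded diameter. In that case, cropping more patches does not improve the rate of these estimators.

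## 3. Methodology

### 3.1. Projected Bag-based Estimator

We first consider $\gamma\equiv0$, so that no instance is annotated. By (2), we should look for functions $Y\psi(X)$ that $T^*$ maps to zero. This requirement reads
$$
(1-\pi)\psi(x)+\pi\psi(x+\delta)=0 . \tag{3}
$$
One solution is $\psi(x)=\exp\{(\lambda+\mathrm i\varpi)\delta^\top\Omega x/\Delta^2\}$. It corresponds to a complex zero of the Laplace transform of $A\delta$. Complex zeros also underlie the identifiability theory of Gassiat, Le Corff and Lehéricy (2022) for deconvolution with unknown noise. Here their role is to remove dependence. If $\psi$ satisfies (3), the variables $Y_i\psi(X_{im})$ are independent and centered *given the bag labels and the entire noise field*.

The best solution of (3) has a closed form. Define
$$
G(x)=\sum_{j\in\mathbb Z}(-r)^j\phi_{\mu_0,\Sigma}(x+j\delta),\qquad H(x)=\sum_{j\in\mathbb Z}r^{2j}\phi_{\mu_0,\Sigma}(x+j\delta),
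$$
$$
\psi^*(x;\eta,\nu)=\frac1{rH(x)}\begin{pmatrix}-G(x)/\pi\\ (1-\pi)\nabla G(x)\end{pmatrix}. \tag{4}
$$
Shifting the summation index gives $\psi^*(x+\delta)=-r\psi^*(x)$. Hence (3) holds for every value of $\nu$, correct or not.

We use the first $N_0=\lceil\sqrt N\rceil$ bags as a pilot sample. Let $\widetilde\nu$ be given by the sample mean and covariance of the instances in its negative bags. Let $d_1$ and $d_2$ be the positive-minus-negative differences in the sample mean and in the trace of the sample covariance. Put
$$
\widetilde\pi=\|d_1\|^2/(\|d_1\|^2+d_2),\qquad \widetilde\delta=d_1/\widetilde\pi .
$$
The *projected bag-based estimator* (PBE) $\widehat\eta$ is the root nearest to $(\widetilde\pi,\widetilde\delta)$ of
$$
\sum_{i>N_0}\sum_{m=1}^M Y_i\,\psi^*(X_{im};\eta,\widetilde\nu)=0 .
$$
It takes an arbitrary value if any step is undefined.

**Theorem 1.** *The matrix $\Omega^*=\alpha E(\psi^*\psi^{*\top}\mid Y=1)$ is positive definite. As $N\to\infty$, for arbitrary sequences of bag sizes $M$ and correlation structures $K$ in model (1),*
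$$
\sqrt{NM}\,(\widehat\eta-\eta)\to_d N\{0,(\Omega^*)^{-1}\}.
$$

The proof is in Appendix B. Since $\Omega^*$ is a continuous function of $(\alpha,\Theta)$, confidence intervals need neither the locations nor an estimate of $K$. In the setting of Proposition 1 with $M\to\infty$, the unannotated PBE estimates $\delta$ at a faster rate than the fully annotated IMLE.

No such theorem holds for $\mu_0$, $\mu_1$ or $\Sigma$. If all correlations equal one and $\eta$ is known, the data are no more informative than $N$ draws from $N(\mu_0,\Sigma)$.

### 3.2. The Minimax Efficiency Bound

We next allow annotation and an arbitrary level of dependence. A *procedure with budget* $b\in[0,1]$ first sees all features and bag labels. It then requests instance labels one at a time, using any past information and independent randomization, and finally reports an estimate $\widehat\tau$. The expected number of requests must be at most $b\alpha n$ under every distribution considered.

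Fix $c\neq0$. The local minimax risk for estimating $c^\top\Theta$ is
$$
\mathcal R(\varepsilon,C)=\inf_{\text{procedures}}\ \sup_{\|\Theta'-\Theta\|\le\varepsilon}\ \sup_{K\in\mathcal K_L}E_{\Theta',K}\min\{n(\widehat\tau-c^\top\Theta')^2,\,C\}.
$$
To describe its limit, let $\Pi$ be the orthogonal projection onto $\ker T^*$. With operators acting coordinatewise, define
$$
\Omega_L(\gamma)=E\big[s\,\big(\{1+(L-1)TT^*\}^{-1}s\big)^\top\big]\quad(L<\infty),\qquad \Omega_\infty(\gamma)=E\{s(\Pi s)^\top\}.
$$
Let $\Gamma_b$ be the set of designs with $E\{\gamma(X)\mid Y=1\}\le b$. Define $V_L(b)\in(0,\infty]$ by
$$
1/V_L(b)=\max_{\gamma\in\Gamma_b}\ \inf_{u:\,c^\top u=1}u^\top\Omega_L(\gamma)u . \tag{5}
$$
For finite $L$, this says that $V_L(b)=\min_{\gamma\in\Gamma_b}c^\top\Omega_L(\gamma)^{-1}c$.

**Theorem 2.** *In model (1), for every $L\in[1,\infty]$, $b\in[0,1]$ and $c\neq0$,*
$$
\lim_{\varepsilon\downarrow0}\lim_{C\to\infty}\liminf_{\min(N,M)\to\infty}\mathcal R(\varepsilon,C)
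=\lim_{\varepsilon\downarrow0}\lim_{C\to\infty}\limsup_{\min(N,M)\to\infty}\mathcal R(\varepsilon,C)=V_L(b).
$$
*Moreover, $V_\infty(b)$ is finite exactly when $c=(c_\eta,0)$. In that case $V_\infty(0)=c_\eta^\top(\Omega^*)^{-1}c_\eta$.*

The proof is in Appendix C. Consider the two ends of the scale. At $L=1$, the matrix $\Omega_1(\gamma)$ is the Fisher information. Up to the reparametrization $\mu_1=\mu_0+\delta$, it gives the matrices $\Omega^{\rm ins}$, $\Omega^{\rm bag}$ and $\Omega^{\rm sub}$ of YLZW. At $L=\infty$ and $b=0$, the theorem says that the variance of the PBE cannot be improved.

In all cases the bound is approached by estimating equations under a fixed design, so sequential annotation gives no first-order gain. Armstrong (2022) proves results of this last kind for independent observations. Our upper bound tunes the design and the equations to $L$ and to the center of the neighborhood. The PBE needs no such tuning.

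The lower bound places the instances of each slide in hidden cells that share a Gaussian effect. Given these effects, the instances are independent draws from a randomly perturbed distribution. A small change in $\Theta$ can then be partly masked by moving the effects. With about $M/(L-1)$ cells, the information cost of that move matches the second term of (2).

### 3.3. The Price of Dependence and the Value of Annotation

We now take $\pi$ as the target. Under independence, weak separation has only a polynomial cost; see Gadat et al. (2020). Indeed, the pilot formula applied along the discriminant direction gives $V_1(0)=O(\Delta^{-4})$ by the delta method. Under unrestricted dependence, the cost is exponential.

**Theorem 3.** *Let $c^\top\Theta=\pi$. Fix $\alpha$ and $\pi\le1/2$, and let $\Delta\to0$.*

*(i) Without annotation,*
$$
V_\infty(0)\sim\overline V:=\frac{\pi(1-\pi)}{2\alpha}\Big(1+\frac{\lambda^2}{\varpi^2}\Big)\exp\Big(\frac{\lambda^2+\varpi^2}{\Delta^2}\Big).
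$$

*(ii) For a fixed $t>0$ and $b=\exp\{-t^2/(2\Delta^2)\}$,*
$$
\Delta^2\log V_\infty(b)\to
\begin{cases}
\lambda^2+\varpi^2-(2\lambda-t)^2/2,&\text{if }\lambda+\varpi<t<2\lambda,\\
\min\{t^2/2,\ \lambda^2+\varpi^2\},&\text{otherwise.}
\end{cases}
$$

The proof is in Appendix D. The limit in $\Delta$ is taken after the limit in the sample size.

Inequality (13) there also covers fixed $\Delta$. Take $\pi=0.06$, as in the simulations of YLZW, and compare with the variance $\pi(1-\pi)/\alpha$ under full annotation. At $\Delta=3$, the bound $V_\infty(0)$ is at most 7.6 times that variance. This separation corresponds to an instance-level AUC of 98.3%, close to the values they report. At $\Delta=1$, the ratio exceeds $3\times10^7$.

Part (ii) compares two sources of information. A uniform annotated subsample alone gives the exponent $t^2/2$, and the unannotated data alone give $\lambda^2+\varpi^2$. Outside the window $\lambda+\varpi<t<2\lambda$, no procedure improves on the better of these exponents. Inside it, the optimal exponent is strictly below both. The window is nonempty exactly when
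$$
\pi<1/(1+e^{\varpi})=0.0414\ldots.
$$
The design that attains the smaller exponent annotates a thin layer of instances that are very likely to be positive. In this regime, the preference of YLZW for likely positives thus has a minimax justification.

## 4. Robustness Analysis

### 4.1. The Noise Distribution

The proof of Theorem 1 does not use joint Gaussianity. The theorem holds for any joint law of the noise within a bag, provided each $\xi_{im}$ is standard normal and the noise remains independent of the labels.

### 4.2. Small Correlations

The lower bound for $L=\infty$ does not rely on nearly singular correlation matrices. For any fixed $\rho\in(0,1)$, it holds when all off-diagonal correlations belong to $\{0,\rho\}$; see Appendix C.2. The construction can be read as a slide divided into equal cells, with patches cropped at uniform random locations that are then discarded. The bound does not apply to a method that knows both the locations and the correlation function.

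### 4.3. The Independence Assumption for $A_{im}$

The assumption on the labels cannot simply be dropped. Suppose that the positive instances occupy a fixed block of each positive bag. Let the noise be constant on that block and on its complement, and independent between the two. Each bag then contains only two distinct feature vectors. No estimator of $\delta$ beats the rate $\sqrt N$, even with all labels observed.

## 5. Concluding Remarks

Three questions remain open. First, equation (3) depends on $\pi$, so our results do not cover bag-specific mixing probabilities combined with unknown feature dependence. Second, we have not determined the efficiency bound when both the locations and the correlation function are known. Third, our results are asymptotic, and we have not evaluated the PBE on simulated or real data. Its estimating function grows exponentially in the features, so large samples may be needed when $\Delta$ is small.

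## 6. Significance Statement

Patches from the same slide resemble one another, which can make thousands of them worth only a few observations. In the model studied here, with independently placed tumor patches, this loss can be avoided for the tumor fraction and the mean shift. We give an estimator that avoids it and the best accuracy that any annotation plan can guarantee. The bounds show when slide labels are enough and when patch annotation is much more informative.

## Appendix A. Preliminary Results

### A.1. Variance Formulas

Let $g=T^*\psi=\sum_{d\ge1}g_d$ be the Hermite expansion in $\xi$ given $Y$. Given all bag labels and all noise, the $O_{im}$ are independent. Mehler's formula therefore gives, for $m\neq m'$,
$$
E\{\psi(O_{im})\psi(O_{im'})\}=\sum_{d\ge1}K_{i,mm'}^d\,Eg_d^2\le|K_{i,mm'}|\,Eg^2 . \tag{6}
$$
Summing proves (2). Also, independence of the bags and Jensen's inequality give, for every $K$ and every square-integrable function $F$ of one instance,
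$$
\operatorname{var}(\mathbb P_nF)\le EF^2/N . \tag{7}
$$

### A.2. Estimating Equations

**Lemma 1.** *Fix a design, and let $\theta$ denote either $\eta$ or $\Theta$. Let $\psi_\theta(O)$ have the same dimension as $\theta$ and be twice continuously differentiable in the parameter on a fixed ball around $\theta$. Assume that it and its first two derivatives are bounded by $C_0e^{C_0\|X\|}$, and that $E_{\Theta'}\psi_{\theta'}=0$ for $\Theta'$ near $\Theta$. Put $D(\Theta')=-E_{\Theta'}\dot\psi_{\theta'}$, and assume $\|D(\Theta)^{-1}\|\le C_0$.*

*Then there are a ball $\mathcal B$ around $\theta$ and an $\varepsilon>0$ with the following property. Let $N\to\infty$ along any sequence of $M$, $K$ and true values $\Theta'$ with $\|\Theta'-\Theta\|\le\varepsilon$. With probability tending to one, the equation $\mathbb P_n\psi_\vartheta=0$ has a unique root $\widehat\theta\in\mathcal B$, and*
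$$
\widehat\theta-\theta'=\{D(\Theta')^{-1}+o_p(1)\}\,\mathbb P_n\psi_{\theta'} .
$$
*The function $\psi$ may vary with $N$ if $C_0$ stays fixed.*

*Proof.* By (7), $\mathbb P_n\psi_{\theta'}$ and $\mathbb P_n\dot\psi_{\theta'}+D(\Theta')$ are $o_p(1)$. The averaged second derivatives are bounded by a constant with probability tending to one. The envelope and the smoothness of the Gaussian densities give $\|D(\Theta')-D(\Theta)\|=O(\varepsilon)$.

Choose a small closed ball $\mathcal B$, and let $\varepsilon$ be at most a quarter of its radius. With probability tending to one, the map $\vartheta\mapsto\vartheta+D(\Theta)^{-1}\mathbb P_n\psi_\vartheta$ is a $1/2$-contraction of $\mathcal B$ into itself. It moves $\theta'$ by $o_p(1)$, so its unique fixed point is $\theta'+o_p(1)$. A Taylor expansion finishes the proof. $\square$

Differentiating the identity $E_\Theta\psi_\theta=0$ shows that $D(\Theta)=E(\psi_\theta s_\theta^\top)$, where $s_\theta$ is the corresponding part of the score.

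### A.3. Proof of Proposition 1

We first show that, under the BMLE and SMLE designs, $T^*(u^\top s)=0$ implies $u=0$. Let $P_k(x)$ be the value of $u^\top s^{\rm ins}$ at $(Y,A,X)=(1,k,x)$. It is a polynomial in $x$. Let $w(x)=P(A=1\mid X=x,Y=1)$, and put
$$
\overline P_k=\gamma P_k+(1-\gamma)\{wP_1+(1-w)P_0\}.
$$
The assumption gives $(1-\pi)\overline P_0(x)+\pi\overline P_1(x+\delta)=0$ for all $x$.

Replace $x$ by $x+t\delta$ and let $t\to-\infty$. Both $w$ and $\gamma$ vanish exponentially fast, so
$$
(1-\pi)P_0(x+t\delta)+\pi P_0\{x+(t+1)\delta\}\to0 .
$$
This polynomial in $t$ has the same leading coefficient as $P_0(x+t\delta)$. Hence $P_0\equiv0$. Now let $t\to+\infty$. Then $w\to1$ exponentially fast, and either $\gamma\equiv0$ or $\gamma\to1$ exponentially fast. The same argument gives $P_1\equiv0$. The complete-data information in a positive bag is nonsingular, so $u=0$. In particular, $\Omega_1(\gamma)$ is positive definite for these designs.

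Lemma 1 and (7) now give $c^\top(\widehat\Theta-\Theta)=\mathbb P_n\psi+o_p(N^{-1/2})$, where $\psi=c^\top\Omega_1(\gamma)^{-1}s$ and $g=T^*\psi\neq0$. For the IMLE of $c_\delta^\top\delta$, the influence function on $\{Y=0\}$ is $-c_\delta^\top\Sigma^{1/2}\xi/(1-\alpha\pi)$, so again $g\neq0$.

The $N$ bag averages of $\psi$ are independent and centered, with bounded third absolute moments. By (6), their variances are at least $\sum_d\kappa^dEg_d^2>0$. Lyapunov's central limit theorem proves the claim. $\square$

## Appendix B. Proof of Theorem 1

**Step 1: closed form and smoothness.** Poisson summation gives
$$
\begin{aligned}
\vartheta_-(z)&:=\sum_{j\in\mathbb Z}(-1)^j\varphi(z+j\Delta)=\frac2\Delta\sum_{j=1,3,5,\dots}e^{-j^2\omega^2/2}\cos(j\omega z),\\
\vartheta_+(z)&:=\sum_{j\in\mathbb Z}\varphi(z+j\Delta)=\frac1\Delta\Big\{1+2\sum_{j\ge1}e^{-2j^2\omega^2}\cos(2j\omega z)\Big\}>0 .
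\end{aligned} \tag{8}
$$
Put $z=\delta^\top\Omega(x-\mu_0)/\Delta$ and $\phi^\perp(x)=\phi_{\mu_0,\Sigma}(x)/\varphi(z)$. The function $\phi^\perp$ is invariant under shifts by $\delta$. Completing the square gives
$$
G=\phi^\perp e^{a^2/2-az}\vartheta_-(z-a),\qquad H=\phi^\perp e^{2a^2-2az}\vartheta_+(z-2a). \tag{9}
$$
Each coordinate of $\psi^*$ is therefore $e^{az}$ times a sum of products of affine functions of $x$ and smooth periodic functions of $z/\Delta$. All of these depend smoothly on $\Theta$. Thus the envelope condition of Lemma 1 holds, locally uniformly in $\nu$.

An affine change of features leads to *standard coordinates*, in which $\mu_0=0$, $\Sigma=I_p$, $\delta=(\Delta,0,\dots,0)^\top$ and $x=(z,x^\perp)$. There $\psi^*$ is a positive function times
$$
\big(-\vartheta_-/\pi,\ (1-\pi)(\vartheta_-'-a\vartheta_-),\ -(1-\pi)\vartheta_-x^\perp\big),
$$
with $\vartheta_-$ and $\vartheta_-'$ evaluated at $z-a$. The function $\vartheta_-$ is even, $\vartheta_-'$ is odd, and neither vanishes identically. The coordinates are thus linearly independent, and $\Omega^*$ is positive definite.

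**Step 2: projection.** When $\gamma\equiv0$, the space $\ker T^*$ consists of the square-integrable functions $Y\psi(X)$ that satisfy (3) almost everywhere. For such $\psi$, whenever $\psi F$ is integrable,
$$
\int\psi F\,dx=\int_{0\le z<\Delta}\psi(x)\sum_j(-r)^jF(x+j\delta)\,dx . \tag{10}
$$
Let $f(x)=(1-\pi)\phi_{\mu_0,\Sigma}(x)+\pi\phi_{\mu_0,\Sigma}(x-\delta)$. The inner sum in (10) equals $-G/\pi$ for $F=\partial_\pi f$, and $(1-\pi)\nabla G$ for $F=\partial_\delta f$. For $F=\psi^*f$, it equals $(1-\pi+\pi r^2)H\psi^*=rH\psi^*$.

By (4), it follows that $\int\psi\,\partial_\eta f=\int\psi\,\psi^*f$. Hence
$$
Y\psi^*=\Pi s_\eta,\qquad E(Y\psi^*s_\eta^\top)=\Omega^* .
$$

**Step 3: the limit distribution.** By (7), $d_1\to\pi\delta$, $d_2\to\pi(1-\pi)\|\delta\|^2$ and $\widetilde\nu\to\nu$ in probability. The pilot is therefore consistent. It is independent of the remaining bags, so we may condition on it and treat $\widetilde\nu\to\nu$ as a deterministic sequence. The root supplied by Lemma 1 is the one nearest to the pilot with probability tending to one. Thus
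$$
\widehat\eta-\eta=\{(\Omega^*)^{-1}+o_p(1)\}\,\mathbb P_nY\psi^*(X;\eta,\widetilde\nu),
$$
where the average runs over the remaining $(N-N_0)M\sim n$ instances.

Now condition also on all bag labels and all noise. The summands are independent, and they are centered by (3). By (7), the average of their conditional covariance matrices tends to $\Omega^*$ in probability. The average of their conditional third absolute moments is $O_p(1)$. Lyapunov's theorem gives the normal limit conditionally. Bounded convergence of characteristic functions gives it unconditionally. $\square$

## Appendix C. Proof of Theorem 2

### C.1. A Variational Formula

For a vector $u$ and $h\in\mathcal H$, put $\zeta=u^\top s^{\rm ins}-h$. Define
$$
B_1=\{E(\zeta\mid Y,X)\}^2,\qquad B_2=\operatorname{var}(\zeta\mid Y,X),
$$
$$
Q(\gamma,u,h)=EB_1+E\{Y\gamma(X)B_2\}+\frac{Eh^2}{L-1}.
$$
The last term is omitted when $L=\infty$. When $L=1$, it is omitted and only $h=0$ is allowed.

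The first two terms sum to $E(u^\top s-Th)^2$. The ridge regression identity for $L<\infty$, and orthogonal projection for $L=\infty$, give
$$
\inf_hQ(\gamma,u,h)=u^\top\Omega_L(\gamma)u .
$$
The set $\Gamma_b$ is convex and weak-star compact in $L^\infty$. The function $Q$ is affine and weak-star continuous in $\gamma$, and convex and continuous in $(u,h)$. Hence the maximum in (5) is attained. The minimax theorem (Sion, 1958), whose hypotheses we have just checked, gives
$$
1/V_L(b)=\inf_{c^\top u=1,\ h}\ \max_{\gamma\in\Gamma_b}Q(\gamma,u,h). \tag{11}
$$

Since $Q$ increases with $\gamma$, so does $\Omega_L(\gamma)$. For finite $L$, the bound $\|T\|\le1$ gives $\Omega_L(\gamma)\succeq\Omega_1(0)/L\succ0$.

For $L=\infty$, note that $s^{\rm ins}_\nu$ is a function of $\xi$. Hence $s_\nu$ lies in the range of $T$, and $\Pi s_\nu=0$. Only the $\eta$-block of $\Omega_\infty(\gamma)$ is therefore nonzero. By Appendix B, this block is at least $\Omega^*$, with equality at $\gamma\equiv0$. This proves the last two assertions of the theorem.

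### C.2. The Lower Bound

Fix $u$ with $c^\top u=1$, and put $\Theta_t=\Theta+tu$ for $|t|\le R/\sqrt n$, where $R$ is fixed. Fix $\rho\in(0,1)$ and smooth, compactly supported vector fields $v_0,v_1$ on $\mathbb R^p$. Define
$$
h_0(y,z)=\operatorname{div}v_y(z)-z^\top v_y(z),\qquad z\in\mathbb R^p .
$$
Such functions are dense in $\mathcal H$. Indeed, $h_0\varphi=\operatorname{div}(v_y\varphi)$. A function in $\mathcal H$ orthogonal to all of them thus has zero distributional gradient in $z$, and so it vanishes.

Take $J=\lceil M/(L-1)\rceil$ if $1<L<\infty$, and $J=\lceil\sqrt M\rceil$ if $L=\infty$. For $L=1$, use the argument below with $\rho=0$, $v_0=v_1=0$ and $J=M$.

**Step 1: a prior on $K$.** Assign every instance independently to a uniform cell $j(i,m)\in\{1,\dots,J\}$. Set
$$
\xi_{im}=\sqrt\rho\,Z_{i,j(i,m)}+\sqrt{1-\rho}\,W_{im},
$$
where all $Z_{ij}$ and $W_{im}$ are independent standard normal vectors. Given the assignments, this is model (1) with $K_{i,mm'}=\rho\,1\{j(i,m)=j(i,m')\}$ for $m\neq m'$.

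For $1<L<\infty$, the quantity $n^{-1}\sum_{i,m,m'}|K_{i,mm'}|$ has mean at most $1+\rho(L-1)<L$. The indicators for distinct unordered pairs are pairwise independent, so its variance is $O(1/n)$. Hence $P(K\in\mathcal K_L)\to1$, and this is trivial for the other values of $L$. Under this prior, the set $\mathcal S$ of requested labels satisfies $E|\mathcal S|\le\{b\alpha+o(1)\}n$, uniformly in $t$.

**Step 2: additional observations.** In a bag with label $y$, let $F_t(z)=z+tv_y(z)$. This is a diffeomorphism for small $t$. We reveal
$$
U_{ij}=F_t^{-1}(Z_{ij}),\qquad 1\le j\le J,
$$
but not the cell assignments. The law of the original data is unchanged.

Suppress $i$ and $y$ from the notation. The $U_j$ are independent with density $q_t=\varphi(F_t)\det F_t'$. Their score $\partial_t\log q_t$ is bounded and tends uniformly to $h_0$ as $t\to0$.

Given $U=(U_1,\dots,U_J)$, the pairs $(X_m,A_m)$ are independent with common density $\bar f_t=J^{-1}\sum_jf_t(\cdot\mid U_j)$, where
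$$
f_t(x,k\mid U_j)=P_t(A=k\mid y)\ \phi_{\mu_{0,t}+k\delta_t+\sqrt\rho\,\Sigma_t^{1/2}F_t(U_j),\ (1-\rho)\Sigma_t}(x).
$$
Only $k=0$ occurs when $y=0$. Let $\zeta_{t,J}=\partial_t\log\bar f_t(X,A)$, with the derivative taken at fixed $U$. Put
$$
B_{1,t,J}=\{E(\zeta_{t,J}\mid Y,X,U)\}^2,\qquad B_{2,t,J}=\operatorname{var}(\zeta_{t,J}\mid Y,X,U).
$$

The likelihood of the enlarged experiment is a product of the densities of the $U_{ij}$, the conditional densities of the features, and the conditional probabilities of the requested labels. The request rule contributes no factor depending on $t$. Given all features, bag labels and $U_{ij}$, the instance labels are independent. The successive score terms are therefore martingale differences, and the Fisher information is
$$
I_n(t)=NJ\,E(\partial_t\log q_t)^2+nEB_{1,t,J}+E\sum_{(i,m)\in\mathcal S}B_{2,t,J}^{(i,m)} .
$$
For every $\ell\ge0$, the last term is at most $\ell E|\mathcal S|+nE(B_{2,t,J}-\ell)_+$.

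**Step 3: the limiting information.** The integral $\int f_t(x,k\mid z)q_t(z)\,dz$ is the model density $f_t(x,k)$ of $(X,A)$ given $Y=y$. Differentiating this identity at $t=0$ gives
$$
\frac{\int\dot f_0(x,k\mid z)\varphi(z)\,dz}{f_0(x,k)}=u^\top s^{\rm ins}-h_\rho,\qquad h_\rho=E\{h_0(Y,Z)\mid Y,\xi\},
$$
where $\xi=\sqrt\rho Z+\sqrt{1-\rho}W$. Let $B_1$ and $B_2$ be as in Appendix C.1, with $h=h_\rho$.

For $(t,x)$ in a compact set, the functions $f_t\{x,k\mid F_t^{-1}(z)\}$ and $\dot f_t\{x,k\mid F_t^{-1}(z)\}$ are continuous and uniformly bounded. The uniform law of large numbers applies to their averages over $Z_1,\dots,Z_J$. Since $X$ is tight and $f_0$ is positive, we obtain
$$
(B_{1,t,J},B_{2,t,J})\to_d(B_1,B_2)\qquad\text{as }t\to0,\ J\to\infty .
$$
Moreover, $\zeta_{t,J}$ is a conditional expectation of the score $\partial_t\log f_t(X,A\mid U_j)$ at the true cell $j$. That score is bounded by a constant times $1+\|Z\|^2+\|W\|^2$. Hence $\zeta_{t,J}$ has bounded fourth moments, and the expectations in Step 2 converge as well.

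Since $B_2=0$ on $\{Y=0\}$, the Neyman–Pearson argument gives
$$
\inf_{\ell\ge0}\{\ell b\alpha+E(B_2-\ell)_+\}=\max_{\gamma\in\Gamma_b}E\{Y\gamma(X)B_2\}.
$$
Therefore, uniformly over procedures,
$$
\limsup\ \sup_{|t|\le R/\sqrt n}\frac{I_n(t)}n\le\mathcal I:=\frac{Eh_0^2}{L-1}+EB_1+\max_{\gamma\in\Gamma_b}E\{Y\gamma(X)B_2\}, \tag{12}
$$
with the first term omitted for $L\in\{1,\infty\}$.

**Step 4: the risk.** We use the van Trees inequality (Gill and Levit, 1995). For a smooth likelihood with centered score, and a smooth prior vanishing at the ends of its interval, the Bayes squared error is at least the reciprocal of the average Fisher information plus the prior information.

Give $t$ the density proportional to $\cos^2\{\varpi\sqrt n\,t/(2R)\}$ on $|t|\le R/\sqrt n$. Its information is $\varpi^2n/R^2$. Clip $\widehat\tau-c^\top\Theta$ to this interval. If $C\ge4R^2$, the normalized squared error of the clipped estimate is at most the truncated loss of $\widehat\tau$. The event $K\notin\mathcal K_L$ contributes $o(1)$ to this bounded loss. Thus, for every $\varepsilon>0$,
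$$
\liminf\mathcal R(\varepsilon,C)\ge(\mathcal I+\varpi^2/R^2)^{-1}.
$$
Let $C$ and then $R$ tend to infinity.

The map $h_0\mapsto h_\rho$ multiplies the Hermite component of degree $d$ by $\rho^{d/2}$. As $\rho\uparrow1$, we therefore have $h_\rho\to h_0$ in $\mathcal H$ and $\mathcal I\to\max_\gamma Q(\gamma,u,h_0)$. This maximum is continuous in $h_0$. Density of the functions $h_0$ and (11) prove the lower bound.

For $L=\infty$, the term $Eh_0^2$ is absent from (12). The functions $h_\rho$ are dense in $\mathcal H$ for each fixed $\rho$, so there is no need to let $\rho\uparrow1$. This proves the claim in Section 4.2.

### C.3. The Upper Bound

Assume that $V_L(b)<\infty$, and let $\gamma^\circ$ attain (5). If $b=0$, take $\gamma\equiv0$. Otherwise, take $\gamma=(1-\kappa)\gamma^\circ+\kappa b/2$ for a small $\kappa>0$. This design is bounded away from zero and one, and it respects the budget on a neighborhood of $\Theta$. The formula for $Q$ gives $\Omega_L(\gamma)\succeq(1-\kappa)\Omega_L(\gamma^\circ)$.

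We choose an estimating function $\psi_\theta$ in three cases.

*Case 1: $L<\infty$.* Let $\psi^\circ=\{1+(L-1)TT^*\}^{-1}s$. Approximate it in $L^2$ by a bounded function $\psi$, and put $\psi_{\Theta'}=\psi-E_{\Theta'}(\psi\mid Y)$.

*Case 2: $L=\infty$ and $b=0$.* Let $\psi^\circ=Y\psi^*$, and put $\psi_{\eta'}=Y\psi^*(X;\eta',\nu)$.

*Case 3: $L=\infty$ and $b>0$.* Let $\psi^\circ=\Pi s_\eta$. Since $T^*\psi^\circ=0$, it vanishes on $\{Y=0\}$, and
$$
E(\psi^\circ\mid Y=1,X,A)=(A-\pi)g_1(X-A\delta)
$$
for a square-integrable $g_1$. Let $g_0(X)$ be the value of $\psi^\circ$ on $\{Y=1,S=0\}$. It is square integrable because $\gamma$ is bounded away from one. Then $\psi^\circ$ is the value at $\eta'=\eta$ of
$$
\psi_{\eta'}=Y\Big[g_0(X)+\frac S{\gamma(X)}\big\{(A-\pi')g_1(X-A\delta')-g_0(X)\big\}\Big].
$$
This is the augmented weighting form of Robins, Rotnitzky and Zhao (1994). Replace $g_0$ and $g_1$ by smooth, compactly supported $L^2$ approximations. For any such choice, $E_{\Theta'}(\psi_{\eta'}\mid Y,\xi)=0$ exactly.

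In every case, $D(\Theta)$ can be made arbitrarily close to $E(\psi^\circ s_\theta^\top)$. The latter is $\Omega_L(\gamma)$ in Case 1 and its $\eta$-block otherwise, so Lemma 1 applies. Put $\chi_{\Theta'}=c^\top D(\Theta')^{-1}\psi_{\theta'}$, reading $c$ as $c_\eta$ in Cases 2 and 3. The truncated loss is bounded and Lipschitz. By Lemma 1 and (2), for small $\varepsilon$,
$$
\limsup\mathcal R(\varepsilon,C)\le\sup_{\|\Theta'-\Theta\|\le\varepsilon}\Big[E_{\Theta'}\chi_{\Theta'}^2+(L-1)E_{\Theta'}\{E_{\Theta'}(\chi_{\Theta'}\mid Y,\xi)\}^2\Big].
$$
The second term is zero in Cases 2 and 3. The bracket is continuous in $\Theta'$. In Case 1, this uses continuity of translations in $L^2$ on compact sets.

At $\Theta'=\Theta$, the bracket tends to $c^\top\Omega_L(\gamma)^{-1}c$ as the approximation of $\psi^\circ$ improves, with the $\eta$-block used when $L=\infty$. This value is at most $V_L(b)/(1-\kappa)$. Let $\varepsilon$, then the approximation error, and then $\kappa$ tend to zero. $\square$

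## Appendix D. Proof of Theorem 3

The bound for $\pi$ is invariant under affine changes of the features, so we use standard coordinates. Let $\xi_1$ be the first coordinate of $\xi$, so that $z=\xi_1+A\Delta$. Constants $C$ may depend on $(\alpha,\pi,t)$.

### D.1. Part (i)

The entries of $\Omega^*$ linking $(\pi,\delta_1)$ to the other coordinates vanish by symmetry in $x^\perp$. By (5), (9) and (10),
$$
\frac1{V_\infty(0)}=\frac{\alpha e^{-a^2}}{\pi(1-\pi)}\ \min_{y\in\mathbb R}\int_0^\Delta\frac{\{(1+ay)\vartheta_-(z-a)-y\,\vartheta_-'(z-a)\}^2}{\vartheta_+(z-2a)}\,dz .
$$
By (8), $|\Delta\vartheta_+-1|\le\varsigma:=2\sum_{j\ge1}e^{-2j^2\omega^2}$. If $\vartheta_+$ is replaced by $1/\Delta$, Parseval's identity turns the integral into
$$
2\sum_{j=1,3,5,\dots}e^{-j^2\omega^2}\{(1+ay)^2+j^2\omega^2y^2\}.
$$
The first term has minimum $2e^{-\omega^2}\omega^2/(a^2+\omega^2)$. The term of index $j$ is at most $j^2e^{-(j^2-1)\omega^2}$ times the first. Hence, for every $\Delta>0$,
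$$
\frac{1-\varsigma}{\sum_{j=1,3,5,\dots}j^2e^{-(j^2-1)\omega^2}}\le\frac{V_\infty(0)}{\overline V}\le1+\varsigma . \tag{13}
$$
Both bounds tend to one as $\Delta\to0$.

### D.2. The Upper Bound in Part (ii)

Suppose that a design in $\Gamma_b$ admits $\psi\in\ker T^*$ with $E(\psi s)=c$. Then (5) and the Cauchy–Schwarz inequality give $V_\infty(b)\le E\psi^2$. To check the condition, note that $E(\psi s)=E(\psi s^{\rm ins})$, where
$$
s_\pi^{\rm ins}=\frac{Y(A-\pi)}{\pi(1-\pi)},\qquad s^{\rm ins}_\delta=YA\xi .
$$
Orthogonality to $s_\nu$ is automatic.

The choices $\gamma\equiv b$ and $\psi=YS(A-\pi)/(\alpha b)$ give $V_\infty(b)\le\pi(1-\pi)/(\alpha b)$. Also, $V_\infty(b)\le V_\infty(0)$. These two bounds suffice outside the window.

Inside the window, put $z_0=t/\Delta$, so that $a+\omega<z_0<2a$. Let $\beta=a+\mathrm i\omega$, so that $e^{\beta\Delta}=-r$. Define
$$
\Psi=Y(A-\pi)e^{\beta\xi_1}1(\xi_1<z_0)=-\pi Ye^{\beta z}1(z<z_0+A\Delta).
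$$
The first expression shows that $E(\Psi\mid Y,\xi)=0$. The second shows that $\Psi$ is observable under the design $\gamma=1(z_0\le z<z_0+\Delta)$. For small $\Delta$, this design uses a fraction at most $\Delta\varphi(z_0-\Delta)\le\Delta e^tb\le b$.

For $k=0,1$, let $m_k=\int_{-\infty}^{z_0}z^ke^{\beta z}\varphi(z)\,dz$. Then
$$
E(\Psi s_\pi)=\alpha m_0,\qquad E(\Psi s_{\delta_1})=\alpha\pi(1-\pi)m_1,
$$
and $\Psi$ is orthogonal to all other scores.

The omitted tails of the two integrals are at most $C\Delta^{-1}\exp\{a^2/2-(z_0-a)^2/2\}$. Since $t-\lambda>\varpi$, this is exponentially smaller than $|e^{\beta^2/2}|=e^{(a^2-\omega^2)/2}$. Thus $m_0\sim e^{\beta^2/2}$ and $m_1\sim\beta e^{\beta^2/2}$. In particular, $|\operatorname{Im}(m_0/m_1)|$ is of order $1/|\beta|$.

The real function $\psi=\operatorname{Im}(\Psi/m_1)/\{\alpha\operatorname{Im}(m_0/m_1)\}$ satisfies $E(\psi s)=c$, and
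$$
E\psi^2\le Ce^{\omega^2-a^2}\int_{-\infty}^{z_0}e^{2az}\varphi(z)\,dz\le C\exp\{a^2+\omega^2-(2a-z_0)^2/2\}.
$$
This is the required exponent.

### D.3. The Lower Bound in Part (ii)

We construct a test function for (11). We use alternating series that invert a two-point mixture, as in Bordes, Mottelet and Vandekerkhove (2006). Define
$$
\chi_-(z)=\sum_{j\le0}(-r)^j\varphi(z+j\Delta),\qquad \chi_+(z)=-\sum_{j\ge1}(-r)^j\varphi(z+j\Delta),
$$
and let $G_1=\chi_--\chi_+$. Both $\chi_-$ and $\chi_+$ solve $\chi(z)+\chi(z-\Delta)/r=\varphi(z)$. Moreover,
$$
\frac{r^j\varphi(z+j\Delta)}{\varphi(z)}=\frac{\varphi(z-a+j\Delta)}{\varphi(z-a)} .
$$
The alternating series bound therefore gives $|\chi_-|\le\varphi$ on $z\le a$, and $|\chi_+|\le\varphi$ on $z\ge a$. By (8), for $\Delta\le1$,
$$
\frac{|G_1(z)|}{\varphi(z)}=\frac{|\vartheta_-(z-a)|}{\varphi(z-a)}\le\frac C\Delta\exp\Big\{\frac{(z-a)^2-\omega^2}2\Big\}. \tag{14}
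$$

Keep $z_0=t/\Delta$, now for any $t>0$. Put
$$
z_1=\max\{a,\min(z_0,2a)\},\qquad \Lambda=\Delta^{-2}\exp\{(z_1-a)^2-\omega^2\}.
$$
Since $z_1\Delta$ is bounded, (14) gives $(G_1/\varphi)^2\le C\Lambda$ on $[a,z_1+\Delta]$. Let $\chi$ equal $\chi_-$ on $z<z_1$ and $\chi_+$ on $z\ge z_1$. Then $(\chi/\varphi)^2\le C(1+\Lambda)$ everywhere.

In (11), take $u=c$ and
$$
h=Y\Big\{\frac1\pi-\frac{\chi(\xi_1)}{\pi(1-\pi)\varphi(\xi_1)}\Big\}.
$$
Centering $h$ given $Y$ can only decrease $Q$, so we may work with this uncentered version. We have $\zeta^2\le C(1+\Lambda)$. For every design in $\Gamma_b$, the second term of $Q$ is thus at most $C(1+\Lambda)b$.

For the first term, let $f_1(z)=(1-\pi)\varphi(z)+\pi\varphi(z-\Delta)$. Direct substitution gives
$$
f_1(z)\,E(\zeta\mid Y=1,X)=\frac{\chi(z)+\chi(z-\Delta)/r-\varphi(z)}\pi=-\frac{G_1(z)}\pi\,1(z_1\le z<z_1+\Delta).
$$
Since $f_1\ge(1-\pi)\varphi$, it follows that $EB_1\le C\Lambda e^{-z_1^2/2}$. Consequently,
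$$
1/V_\infty(b)\le C\{\Lambda e^{-z_1^2/2}+(1+\Lambda)e^{-z_0^2/2}\}.
$$
Substituting the three possible values of $z_1$, we obtain
$$
\liminf_{\Delta\to0}\Delta^2\log V_\infty(b)\ge
\begin{cases}
t^2/2,&t\le\lambda,\\
t^2/2-\{(t-\lambda)^2-\varpi^2\}_+,&\lambda<t<2\lambda,\\
\min\{t^2/2,\lambda^2+\varpi^2\},&t\ge2\lambda .
\end{cases}
$$
Inside the window, the middle expression equals $\lambda^2+\varpi^2-(2\lambda-t)^2/2$. Outside it, each expression is at least $\min\{t^2/2,\lambda^2+\varpi^2\}$. These bounds match Appendix D.2. $\square$
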